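# Majority Votes Can Be Minimax Optimal When No Gibbs Rule Is

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study binary decisions with asymmetric, covariate-dependent payoffs, made by a majority vote over linear threshold rules with $q$ parameters. PAC-Bayesian theory usually controls such a vote through the risk of a rule drawn at random from the same posterior, the Gibbs rule. We show that the two can converge at different rates. When the expected gain from acting crosses zero smoothly, the vote under a tempered posterior with a standard normal prior has regret of order $(q/n)^{4/5}$, uniformly over $q\le n/\log^8(en)$. This rate is minimax optimal. No prior, temperature or data-independent penalty gives a Gibbs rule or a maximum utility rule a local worst-case regret of smaller order than $(q/n)^{2/3}$. The upper bound rests on an inequality, valid for every posterior, that bounds the regret of the vote by the excess of the PAC-Bayesian objective over its minimum, plus a smoothing bias. The same inequality gives minimax rates for nonparametric decision boundaries.

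**JEL Classification:** C14, C25, C44

**Keywords:** binary decision, Brascamp–Lieb inequality, Gibbs posterior, majority vote, maximum utility, minimax regret

## 1 Introduction

A lender sets a cutoff on a risk score that depends on the characteristics of the applicant. A physician does the same with a biomarker. The two kinds of mistake have different costs, and many cutoff rules fit past data almost equally well. The decision maker can select one of these rules, draw one at random, or let all of them vote. This paper asks how much that choice matters.

Elliott and Lieli (2013) select the rule with the highest empirical utility, and Su (2020) adds a complexity penalty. Pellatt and Sun (n.d.) weight the rules exponentially by their empirical utility and take a majority vote. In their simulations the vote does markedly better than both selection methods. Their theory, however, concerns the randomized Gibbs rule, and it reaches the vote through the inequality

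$$\text{risk of the vote}\le 2\times\text{risk of the Gibbs rule}.$$

An argument of this form cannot show that voting helps. The inequality is standard in PAC-Bayesian classification (Langford and Shawe-Taylor, 2003). Sharper risk certificates for votes have since been developed; see Germain et al. (2015), Masegosa et al. (2020) and the references in Bastian et al. (2026). Freund et al. (2004) establish stability of exponentially weighted votes. We are not aware of a result showing that the vote converges at a faster rate than every Gibbs rule.

We prove such a result, in three steps.

First, we replace the factor-two inequality. Up to a bias term, the regret of the vote under *any* posterior is at most a constant times the amount by which that posterior fails to minimize the population PAC-Bayesian objective (Theorem 3). At temperature parameter $\lambda$, the corresponding bound for the Gibbs rule has an additional term $q/\lambda$, the cost of the spread of the posterior. The vote does not pay this cost.

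Second, we derive a finite-sample oracle inequality for the vote (Theorem 4). It gives the rate $(q/n)^{4/5}$ for dimensions almost as large as the sample size. It also gives rates for nonparametric boundaries that are faster than those of Tsybakov (2004), which use only a margin condition. Both rates are minimax optimal (Theorem 6).

Third, we show that voting is essential to this gain. Consider any distribution over the rules that minimizes empirical risk plus a data-independent penalty. A rule drawn from it has local worst-case regret at least of order $(q/n)^{2/3}$ (Theorem 7). This covers every prior, every temperature and every penalty that is fixed in advance.

The closest earlier work is Jun, Pinkse and Wan (2015). In fixed dimension, they show that the *mean* of a tempered quasi-posterior can converge faster than the cube-root rate of Kim and Pollard (1990). The insight that tempering acts as smoothing is theirs, and Jiang and Li (2019) extend it to model averaging. The exponent $4/5$ goes back to the smoothed maximum score estimator of Horowitz (1992), and Crippa (2024) obtains it for the regret of scalar threshold policies. Feng, Ning and Zhao (2022) analyze a kernel-smoothed estimator in sparse high-dimensional models under a restricted strong convexity condition. Mukherjee, Banerjee and Ritov (2021) treat the unsmoothed estimator in growing dimension.

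Our bounds concern the vote itself, computed from the unsmoothed criterion. They are non-asymptotic and allow approximation error. They need no convexity, and they ask of the features only a well-conditioned second moment matrix and a sixth moment of their norm. The main tool is the geometric Brascamp–Lieb inequality of Ball (1989), in the entropy form of Carlen and Cordero-Erausquin (2009). The Hessian of expected utility supplies the decomposition of the identity that this inequality requires.

Section 2 sets out the decision problem. Section 3 contains the main results, and Section 4 treats the choice of tuning parameters. Section 5 concludes. All proofs are in the appendix.

## 2 Decision Framework

### 2.1 Model

The decision maker observes $X=(T,W)$, where $T$ is a scalar, and takes an action $a\in\{-1,1\}$. An outcome $Y\in\{-1,1\}$ is then realized. If $a\ne Y$, she forgoes the known amount of utility $\psi(X,Y)$. The risk of a rule $a(\cdot)$ is

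$$R(a)=E[\psi(X,Y)1\{Y\ne a(X)\}],$$

and $R_n(a)$ is its sample analogue. Throughout, $K\ge1$ and $s\in(1,2]$ are fixed. The letters $c$ and $C$ denote positive constants that depend only on $(K,s)$ and may change from line to line.

**Assumption 1** *The sample $\{(X_i,Y_i)\}_{i=1}^n$ is iid, and $0<\psi\le K$.*

Given features $\phi(w)\in\mathbb R^q$, we consider the rules

$$a(x,\theta)=\operatorname{sign}[\phi(w)'\theta-t],\qquad\theta\in\mathbb R^q,$$

where $\operatorname{sign}(0)=-1$. These are linear rules in which the coefficient on one continuous covariate has been normalized, as in Horowitz (1992). We write $R(\theta)$ for $R(a(\cdot,\theta))$, and similarly for other functionals. All functions and data-dependent choices are taken to be measurable.

### 2.2 Optimal Actions and Regret

The realized gain from action $1$ over action $-1$ is $\Gamma=Y\psi(X,Y)$. Let $\tau(x)=E[\Gamma\mid X=x]$. Then $R(a)$ equals a constant minus $E[\Gamma1\{a(X)=1\}]$, so it is optimal to follow the sign of $\tau$.

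**Assumption 2** *There are functions $g$ and $\kappa$ such that, for all $w$:*

*(i) $T$ has a conditional density $p(t|w)\le K$;*

*(ii) $\tau(t,w)[g(w)-t]\ge0$ for all $t$;*

*(iii) $1/K\le\kappa(w)\le K$, and for $|u|\le1/K$,*
$$\big|\tau(g(w)+u,w)\,p(g(w)+u|w)+\kappa(w)u\big|\le K|u|^s.$$

Part (ii) says that $a^*(x)=\operatorname{sign}[g(w)-t]$ is optimal. Part (iii) holds with $s=2$ if $t\mapsto\tau p$ has a bounded second derivative near the boundary and crosses zero with a slope bounded away from zero and infinity. No functional form is imposed on $P(x)=\Pr(Y=1\mid X=x)$, and no continuity in $w$ is required.

The regret of a rule is $\mathcal E(a)=R(a)-R(a^*)$. Define

$$D_w(u)=-\int_0^u\tau(g(w)+v,w)\,p(g(w)+v|w)\,dv .$$

**Lemma 1** *Let Assumptions 1 and 2 hold.*

*(a) $D_w$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$, and*
$$c\min(u^2,1)\le D_w(u)\le C\min(u^2,1),\qquad|D_w'(u)-\kappa(w)u|\le C|u|^s\ \text{ a.e.}\tag{1}$$

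*(b) Every rule $a(x)=\operatorname{sign}[\tilde g(w)-t]$ satisfies $\mathcal E(a)=ED_W(\tilde g(W)-g(W))$ and $\Pr\{a(X)\ne a^*(X)\}\le C\sqrt{\mathcal E(a)}$.*

**Assumption 3** *$\phi(W)\neq0$ almost surely, the eigenvalues of $E[\phi(W)\phi(W)']$ lie in $[1/K,K]$, and $E\|\phi(W)\|^6\le Kq^3$.*

This allows discrete features, dependent features and localized bases. The boundary $g$ need not be linear in $\phi$. The approximation error is

$$\mathcal A=\min_{\|\theta\|\le K}E[\phi(W)'\theta-g(W)]^2 .$$

We take it to be finite and denote a minimizer by $\theta_0$.

### 2.3 PAC-Bayesian Decision Rules

Let $\rho$ be a probability measure on $\mathbb R^q$. The Gibbs rule $a_{G,\rho}$ acts on a draw from $\rho$, so $\mathcal E(a_{G,\rho})=\int\mathcal E(\theta)\,d\rho(\theta)$. The majority vote is

$$a_{B,\rho}(x)=\operatorname{sign}\int a(x,\theta)\,d\rho(\theta)=\operatorname{sign}[g_\rho(w)-t],$$

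where $g_\rho(w)$ is the smallest median of $\phi(w)'\theta$ under $\rho$.

For the upper bounds we use the prior $\pi=N(0,I_q)$. The PAC-Bayesian objective is

$$F_{n,\lambda}(\rho)=\int R_n\,d\rho+\frac1\lambda D_{\rm KL}(\rho,\pi).$$

It is minimized by the Gibbs posterior $d\hat\rho_\lambda\propto e^{-\lambda R_n}d\pi$. Replacing $R_n$ by $R$ gives the population objective $F_\lambda$ and its minimizer $d\rho_\lambda\propto e^{-\lambda R}d\pi$. The *excess objective* of $\rho$ is

$$\Delta_\lambda(\rho)=F_\lambda(\rho)-F_\lambda(\rho_\lambda)=\frac1\lambda D_{\rm KL}(\rho,\rho_\lambda).\tag{2}$$

For a constant $\delta\ge0$, we call a data-dependent $\hat\rho$ a *$\delta$-solution* if $F_{n,\lambda}(\hat\rho)\le F_{n,\lambda}(\rho)+\delta$ for every normal distribution $\rho$. The Gibbs posterior is a $0$-solution. So is a minimizer over normal distributions with unrestricted mean and covariance, as considered by Alquier et al. (2016) and by Pellatt and Sun. In the normal case, the vote is the linear rule evaluated at the posterior mean.

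## 3 Regret of Majority Vote and Gibbs Rules

### 3.1 Bounds and Oracle Inequalities for the Majority Vote

The vote at $w$ depends only on a one-dimensional marginal of $\rho$. The next lemma says that, on average, each such marginal carries only about a $1/q$ share of the divergence of $\rho$ from a normal distribution. Write $\mathcal N=N(0,1)$, with distribution function $\Phi$.

**Lemma 2 (Brascamp–Lieb inequality)** *Let $\gamma=N(\theta_0,A^{-1})$, and let $\nu\ge0$ satisfy $E[\nu(W)\phi(W)\phi(W)']\preceq A$. Put $\sigma^2(w)=\phi(w)'A^{-1}\phi(w)$, and let $\rho_w$ be the law of $\phi(w)'(\theta-\theta_0)/\sigma(w)$ under $\rho$. Then*
$$E\big[\nu(W)\sigma^2(W)D_{\rm KL}(\rho_W,\mathcal N)\big]\le D_{\rm KL}(\rho,\gamma).$$

To see why this is useful, let $H=E[\kappa(W)\phi(W)\phi(W)']$. Consider an idealized problem with a flat prior, $\mathcal A=0$ and $D_w(u)=\kappa(w)u^2/2$. Then $\rho_\lambda=N(\theta_0,(\lambda H)^{-1})$, and Lemma 2 applies with $\nu=\lambda\kappa$. A law with median $z$ has divergence from $\mathcal N$ at least $-\frac12\log[4\Phi(z)\Phi(-z)]\ge z^2/4$. In this idealized problem, therefore,

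$$\mathcal E(a_{B,\rho})\le2\Delta_\lambda(\rho)\quad\text{for every }\rho .$$

The actual risk is bounded and nonconvex, and $\rho_\lambda$ need not be close to a normal law when $q$ is large. The conclusion nevertheless survives. Define the bias term

$$B_\lambda=\mathcal A+(q/\lambda)^s .$$

**Theorem 3** *Let Assumptions 1–3 hold, and let $\lambda\ge1$ satisfy $\lambda\ge q\log^3(e\lambda)$. For every probability measure $\rho$ on $\mathbb R^q$:*

*(a) $\mathcal E(a_{B,\rho})\le C[\Delta_\lambda(\rho)+B_\lambda]$;*

*(b) $\mathcal E(a_{G,\rho})\le C[\Delta_\lambda(\rho)+B_\lambda+q/\lambda]$.*

*In addition:*

*(c) the normal law $\gamma=N(\theta_0,(\lambda H+I_q)^{-1})$ satisfies $\Delta_\lambda(\gamma)\le CB_\lambda$.*

Part (a) gives a direct reason to minimize the PAC-Bayesian objective when the vote is the rule of interest. The minimum value of the objective cancels, and with it the cost of keeping the posterior spread out. It remains to control the sampling error in $\Delta_\lambda$.

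**Theorem 4** *Let the conditions of Theorem 3 hold, let $\lambda\le n$, and let $\hat\rho$ be a $\delta$-solution. Put*
$$\mathcal B=\mathcal A+\Big(\frac q\lambda\Big)^s+\frac{\sqrt{q\lambda}}n+\frac{\lambda^2}{n^2}+\delta .$$

*(a) $E\,\mathcal E(a_{B,\hat\rho})\le C\mathcal B$.*

*(b) For $\epsilon\in(0,1)$, with probability at least $1-\epsilon$, $\ \mathcal E(a_{B,\hat\rho})\le C[\mathcal B+\lambda^{-1}\log(2/\epsilon)]$.*

With $r=\sqrt{q/\lambda}$, the second and third terms of $\mathcal B$ are $r^{2s}$ and $q/(nr)$. These are the squared bias and the variance of a kernel estimator with bandwidth $r$.

For fixed $q$, $\mathcal A=0$ and $s=2$, the choice $\lambda\asymp\sqrt n$ that optimizes the bounds of Pellatt and Sun already gives the vote a regret of $O(n^{-3/4})$. A smaller $\lambda$ improves the bound further.

### 3.2 Minimax Rates

Let

$$\lambda^*=q\,(n/q)^{2/(2s+1)} .$$

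We also consider a *Hölder model*. In it, $W$ has a density on $[0,1]^d$ with values in $[1/K,K]$, and $g$ has Hölder norm of order $m>0$ at most $K$. In statements about this model, constants may also depend on $(m,d)$.

**Corollary 5** *Let Assumptions 1 and 2 hold, and let $\hat\rho$ be a $0$-solution at $\lambda=\lambda^*$.*

*(a) If Assumption 3 holds, $\mathcal A=0$ and $q\le n/\log^8(en)$, then*
$$E\,\mathcal E(a_{B,\hat\rho})\le C(q/n)^{2s/(2s+1)} .$$

*(b) In the Hölder model, divide $[0,1]^d$ into $J^d$ equal cubes, where $J=\lfloor n^{1/(m(2+1/s)+d)}\rfloor$. Let $\phi$ consist of Lebesgue-orthonormal bases of the polynomials of degree less than $m$ on each cube. Then*
$$E\,\mathcal E(a_{B,\hat\rho})\le Cn^{-2/(2+1/s+d/m)} .$$

Under the margin condition in Lemma 1(b) alone, the optimal rate for Hölder boundaries is $n^{-2/(3+d/m)}$ (Tsybakov, 2004). Part (b) is faster for every $s>1$. For $m=s$, it equals the plug-in rate of Audibert and Tsybakov (2007) with margin exponent one, although $P(t,w)$ may here be discontinuous in $w$.

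**Theorem 6** *Let $\psi\equiv1$ and $K\ge32$, and let $\hat a$ be any data-dependent decision rule.*

*(a) For each $q\le n$ there is a feature map, not depending on $\hat a$, such that $\sup E\,\mathcal E(\hat a)\ge c(q/n)^{2s/(2s+1)}$. The supremum is over the distributions satisfying Assumptions 1–3 with $\mathcal A=0$.*

*(b) Over the distributions in the Hölder model that satisfy Assumptions 1 and 2, $\sup E\,\mathcal E(\hat a)\ge cn^{-2/(2+1/s+d/m)}$.*

The proof is a standard hypercube argument. Feng et al. (2022) give a related bound for parameter estimation.

### 3.3 A Lower Bound for Gibbs and Maximum Utility Rules

We now ask whether a better prior, or a better penalty, could deliver these rates without voting. Let $\operatorname{pen}$ be any function from probability measures on $\mathbb R^q$ to $\mathbb R\cup\{+\infty\}$ that does not depend on the sample. Suppose that

$$\hat\rho\in\arg\min_\rho\Big\{\int R_n\,d\rho+\operatorname{pen}(\rho)\Big\},\tag{3}$$

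with a finite minimum. This includes the Gibbs posterior for any prior and temperature, its variational restrictions, and its analogues for other divergences. If $\operatorname{pen}$ is infinite off the point masses, (3) is a penalized maximum utility estimator on an arbitrary parameter set.

**Assumption 4** *(i) $g=\phi'\theta_0$ with $\|\theta_0\|\le K-1$. (ii) $\psi$ depends on $(w,y)$ only. (iii) Whenever $|t-g(w)|\le1/K$, we have $p(t|w)\ge1/K$ and*
$$\beta(x):=[\psi(x,1)+\psi(x,-1)]\min\{P(x),1-P(x)\}\ge1/K .$$

Part (iii) says that outcomes near the boundary are observed and uncertain. For $\|h\|\le1$, let $\mathbb P_h$ be the law of $(T+\phi(W)'h,W,Y)$. It satisfies Assumptions 1–3 with the same constants and with boundary $\phi'(\theta_0+h)$. We write $E_h$ and $\mathcal E_h$ for expectation and regret under $\mathbb P_h$.

**Theorem 7** *Let Assumptions 1–4 hold and let $q\le cn$. For every penalty and every $\hat\rho$ satisfying (3),*
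$$\sup_{\|h\|\le1}E_h\,\mathcal E_h(a_{G,\hat\rho})\ge c\,(q/n)^{2/3}.$$

The bound holds around *every* distribution that satisfies the assumptions. The family $\{\mathbb P_h\}$ is parametric, and the penalty may be designed with full knowledge of it. Corollary 5(a) holds uniformly over the same family. For $s=2$, the vote therefore improves on all these rules by a factor of at least $c(n/q)^{2/15}$. An analysis that bounds the regret of the vote by a multiple of the Gibbs regret must lose this factor.

The proof is a revealed preference argument, in the spirit of cyclical monotonicity (Rochet, 1987). We construct two dependent samples with the same law, such that an accurate rule for the second fits the noise in the first. The expected penalties cancel, so the rule chosen on the first sample must fit its noise at least as well. A rule with small regret cannot do so.

Lecué (2007) shows that penalized selection can be suboptimal under sufficiently convex losses. In Theorem 7 the loss is the weighted zero-one loss itself, and randomization is allowed.

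## 4 Implementation

The choice $\lambda^*$ depends on $s$, and the number of features in Corollary 5(b) also depends on $m$. Both choices can be made by validation. The following is a standard hold-out bound (see Massart, 2007, Chapter 8).

**Lemma 8** *Let Assumptions 1 and 2 hold. Let $\hat a_1,\dots,\hat a_M$, $M\ge2$, be majority votes computed from the sample, possibly with different features. Let $\hat a$ be the one with the lowest empirical risk on an independent sample of size $n$. Then*
$$E\,\mathcal E(\hat a)\le2\min_jE\,\mathcal E(\hat a_j)+C\big(n^{-1}\log M\big)^{2/3}.$$

Given an upper bound on $m$, dyadic grids for $\lambda$ and $J$ require $M=O(\log^2n)$ candidates. The remainder is then negligible in Corollary 5(a) if $q\ge n^{1/6}\log n$, and in Corollary 5(b) if $1/s+d/m>1$. In these cases validation attains the minimax rate without knowledge of the smoothness.

Theorem 4 also shows how accurately the posterior must be computed. An optimization error $\delta$ of the order of the target regret does not affect the rate. We make no claim about the running time needed to reach this accuracy. Normal posteriors restricted to a diagonal or identity covariance matrix need not reach it.

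## 5 Conclusion

In smooth threshold problems, voting changes the rate at which regret vanishes. The majority vote of a tempered posterior is minimax optimal, including in dimensions nearly proportional to the sample size. Drawing or selecting a rule by penalized empirical utility is polynomially slower, whatever penalty is fixed in advance.

The results require bounded payoffs and a single regular crossing along one continuous covariate. The upper bounds use smoothness up to $s=2$, and the lower bound does not cover penalties estimated from the data. Multiple crossings and sparse models with $q>n$ are left open.

## 6 Appendix of Proofs

We use the change-of-measure inequality $\int f\,d\rho\le D_{\rm KL}(\rho,\mu)+\log\int e^fd\mu$ and Pinsker's inequality $2\,\mathrm{TV}^2\le D_{\rm KL}$.

### 6.1 Proofs for Section 2

**Proof of Lemma 1.** Monotonicity follows from Assumption 2(ii). The bound on $D_w'$ is Assumption 2(iii) for $|u|\le1/K$, and it follows from $|\tau p|\le K^2$ otherwise. Since $s>1$, integration gives $\kappa u^2/4\le D_w(u)\le\kappa u^2$ for $|u|\le c$. Monotonicity and $D_w\le K$ then give (1).

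The rules $a$ and $a^*$ differ only when $T$ lies between $g(W)$ and $\tilde g(W)$. This gives the formula for $\mathcal E(a)$. It also gives $\Pr\{a\ne a^*\}\le KE\min(|\tilde g-g|,1)\le C\sqrt{\mathcal E(a)}$. ∎

### 6.2 Proofs for Section 3.1

**Proof of Lemma 2.** We may assume $D_{\rm KL}(\rho,\gamma)<\infty$. Then $z=A^{1/2}(\theta-\theta_0)$ has a density $f$ with finite entropy and finite second moments.

Let $u_j$ be unit vectors and $c_j\ge0$ weights with $\sum_jc_ju_ju_j'=I_q$, and let $f_j$ be the density of $u_j'z$. Proposition 3.3 of Carlen and Cordero-Erausquin (2009) states that $\sum_jc_j\int f_j\log f_j\le\int f\log f$. Since $\sum_jc_j=q$ and $\sum_jc_j(u_j'z)^2=\|z\|^2$, this is equivalent to

$$\sum_jc_jD_{\rm KL}(f_j,\mathcal N)\le D_{\rm KL}(\rho,\gamma).$$

The same holds if $\sum_jc_ju_ju_j'\preceq I_q$, because the decomposition can be completed with eigenvectors of the difference.

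Now draw iid $W_1,\dots,W_N$. Take $u_j=A^{-1/2}\phi(W_j)/\sigma(W_j)$, with weights proportional to $\nu(W_j)\sigma^2(W_j)$. This gives

$$\frac1N\sum_j\nu(W_j)\sigma^2(W_j)D_{\rm KL}(\rho_{W_j},\mathcal N)\le\Big\|\frac1N\sum_j\nu(W_j)A^{-1/2}\phi(W_j)\phi(W_j)'A^{-1/2}\Big\|_{\rm op}D_{\rm KL}(\rho,\gamma).$$

Let $N\to\infty$ and apply the law of large numbers. ∎

Theorem 3 will be reduced to the following one-dimensional statement.

**Lemma 9** *Let $D=D_w/\kappa(w)$ for some $w$. Let $\sigma>0$, $u_0\in\mathbb R$, $\omega\in(0,1/2]$ and $|\eta|\le C\sqrt\omega$. Put $\Lambda=\log(e/\omega)$ and*
$$f(z)=\frac{D(u_0+\sigma z)}{\sigma^2},\qquad v(z)=(1-\omega)\Big[f(z)-\frac{z^2}2\Big]+\eta z,\qquad b=\frac{u_0^2}{\sigma^2}+\sigma^{2s-2}+\omega+\sigma^4\Lambda^3 .$$
*For a law $\mu$ on $\mathbb R$ with $D_{\rm KL}(\mu,\mathcal N)<\infty$ and with median $z_\mu$, let*
$$\mathcal G(\mu)=D_{\rm KL}(\mu,\mathcal N)+\int v\,d\mu-\int v\,d\mathcal N .$$
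*Then*

*(a) $\mathcal G(\mu)\ge\frac14\int f\,d\mu-C(1+b)$;*

*(b) $\mathcal G(\mu)\ge cf(z_\mu)-Cb$.*

**Proof of Lemma 9.** Since $\omega z^2/4+\eta z\ge-\eta^2/\omega\ge-C$, we have

$$v(z)+z^2/2\ge f(z)/2+\omega z^2/4-C.\tag{4}$$

By (1), $|\int v\,d\mathcal N|\le C(1+u_0^2/\sigma^2)$. For any constant $c'>0$, the bound $\omega^{-1/2}\le e^{\Lambda/2}$ gives

$$\omega^{-1/2}e^{-c'/\sigma^2}\le e^{-c'/(2\sigma^2)}\le C\sigma^4\qquad\text{if }\sigma^2\Lambda\le c'.\tag{5}$$

Part (a). By change of measure,

$$\mathcal G(\mu)-\frac14\int f\,d\mu\ge-\log\int e^{-v+f/4}d\mathcal N-\int v\,d\mathcal N .$$

Apply (4), and split the integral according to whether $|u_0+\sigma z|\le1$. By (1), for some constant $c'>0$,

$$\int e^{-v+f/4}d\mathcal N\le C\int e^{-f(z)/4-\omega z^2/4}dz\le C\big(1+\omega^{-1/2}e^{-c'/\sigma^2}\big).$$

If $\sigma^2\Lambda\le c'$, the logarithm of the last bracket is at most $C\sigma^4$, by (5). Otherwise it is at most $\Lambda\le C\sigma^4\Lambda^3$. This proves (a).

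Part (b). The function $f$ is nonnegative and is at least $f(z_\mu)$ on one side of $z_\mu$. Hence $f(z_\mu)\le2\int f\,d\mu$, and (a) gives

$$f(z_\mu)\le8\mathcal G(\mu)+C(1+b).\tag{6}$$

This proves (b) when $b$ exceeds any fixed constant $b_0>0$. We may therefore assume that $b\le b_0$, with $b_0$ small. In particular $\sigma\le1$, $|u_0|\le\sigma/2$, and $\sigma^2\Lambda$ is small enough for (5) to apply below.

Let $\bar v=v-\int v\,d\mathcal N$. By (1),

$$|v'(z)|\le|u_0|/\sigma+C|u_0+\sigma z|^s/\sigma+|\eta|\le C\sqrt b\,(1+z^2).$$

Thus $|\bar v(z)|\le C\sqrt b\,(1+|z|^3)$. By (1) and (4),

$$e^{-\bar v(z)-z^2/2}\le\begin{cases}Ce^{-cz^2},&|z|\le1/\sigma,\\ Ce^{-c/\sigma^2-\omega z^2/4},&|z|>1/\sigma.\end{cases}$$

On the first region use $e^{-y}\le1-y+\frac12y^2(1+e^{-y})$. On the second use $1-y+\frac12y^2\ge0$. Since $\int\bar v\,d\mathcal N=0$, these bounds and (5) give

$$\int e^{-\bar v}d\mathcal N\le1+\frac12\int\bar v^2d\mathcal N+\frac12\int_{|z|\le1/\sigma}\bar v^2e^{-\bar v}d\mathcal N+\int_{|z|>1/\sigma}e^{-\bar v}d\mathcal N\le1+Cb .$$

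Let $\ell=\log\int e^{-\bar v}d\mathcal N\le Cb$ and $d\mu^*=e^{-\bar v-\ell}d\mathcal N$. Then $D_{\rm KL}(\mathcal N,\mu^*)=\ell$ and $D_{\rm KL}(\mu,\mu^*)=\mathcal G(\mu)+\ell$. Two applications of Pinsker's inequality yield

$$|\Phi(z_\mu)-1/2|^2\le\mathrm{TV}(\mu,\mathcal N)^2\le\mathcal G(\mu)+2\ell .$$

If the right side is at most $1/16$, then $z_\mu^2\le C(\mathcal G(\mu)+2\ell)$, and (b) follows from $f(z_\mu)\le C(u_0^2/\sigma^2+z_\mu^2)$. Otherwise $1\le16(\mathcal G(\mu)+2\ell)$, and substituting this into (6) gives (b). ∎

**Proof of Theorem 3.** We may assume $D_{\rm KL}(\rho,\pi)<\infty$, so $\rho$ has finite second moments. Let $A=\lambda H+I_q$, $\gamma=N(\theta_0,A^{-1})$ and $h=\theta-\theta_0$. Up to an additive constant, $\log(d\gamma/d\pi)=-\lambda h'Hh/2+\theta_0'h$. Therefore

$$\lambda[F_\lambda(\rho)-F_\lambda(\gamma)]=D_{\rm KL}(\rho,\gamma)+\int\Big[\lambda\mathcal E(\theta)-\frac\lambda2h'Hh+\theta_0'h\Big]d(\rho-\gamma).\tag{7}$$

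The eigenvalues of $H$ lie in $[K^{-2},K^2]$. With $\lambda_0=K^{-2}$, the weight $\nu=(\lambda+\lambda_0)\kappa$ therefore satisfies $E[\nu\phi\phi']\preceq A$. Let $\sigma(w)$ be as in Lemma 2. For each $w$, define $f_w$, $v_w$, $b_w$ and $\mathcal G_w$ as in Lemma 9, with $\sigma=\sigma(w)$ and

$$u_0=\phi(w)'\theta_0-g(w),\qquad\omega=\frac{\lambda_0}{\lambda+\lambda_0},\qquad\eta=\frac{\phi(w)'H^{-1}\theta_0}{(\lambda+\lambda_0)\sigma(w)} .$$

By the Cauchy–Schwarz inequality, $|\phi'H^{-1}\theta_0|\le\sigma\|A^{1/2}H^{-1}\theta_0\|\le C\sigma\sqrt\lambda$. Hence $|\eta|\le C\sqrt\omega$, as Lemma 9 requires.

Write $z_w=\phi(w)'h/\sigma(w)$. With expectations taken over $W$,

$$\mathcal E(\theta)=E[\kappa\sigma^2f_W(z_W)],\qquad h'Hh=E[\kappa\sigma^2z_W^2],\qquad\theta_0'h=E[\kappa\sigma z_W\,\phi'H^{-1}\theta_0].$$

The integrand in (7) thus equals $E[\nu\sigma^2v_W(z_W)]$. Under $\gamma$, each $z_w$ has law $\mathcal N$. Lemma 2 and Fubini's theorem now give

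$$\lambda[F_\lambda(\rho)-F_\lambda(\gamma)]\ge E\big[\nu\sigma^2\,\mathcal G_W(\rho_W)\big].\tag{8}$$

Since $\sigma^2\le K^2\|\phi\|^2/\lambda$, Assumption 3 gives $E\sigma^{2j}\le C(q/\lambda)^j$ for $0<j\le3$. Using $q\log^3(e\lambda)\le\lambda$ and $s\le2$, we obtain

$$E[\sigma^2b_W]\le\mathcal A+C\big[(q/\lambda)^s+q/\lambda^2+(q/\lambda)^3\log^3(e\lambda)\big]\le CB_\lambda .$$

The smallest median of $\rho_w$ is $[g_\rho(w)-\phi(w)'\theta_0]/\sigma(w)$. Insert the two parts of Lemma 9 into (8), and use Lemma 1(b) and $\lambda\kappa\le\nu\le2\lambda\kappa$. The result is

$$F_\lambda(\rho)-F_\lambda(\gamma)\ge c\,\mathcal E(a_{B,\rho})-CB_\lambda,$$
$$F_\lambda(\rho)-F_\lambda(\gamma)\ge\tfrac14\mathcal E(a_{G,\rho})-C(B_\lambda+q/\lambda).$$

The left sides are at most $\Delta_\lambda(\rho)$, which proves (a) and (b). Taking $\rho=\rho_\lambda$ in the first inequality proves (c). ∎

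**Proof of Theorem 4.** Let $\mathcal E_n(a)=R_n(a)-R_n(a^*)$. For a threshold rule $a$, this is an average of iid terms bounded by $K$. By Lemma 1(b), their variance is at most $C\sqrt{\mathcal E(a)}$. Hence

$$E\exp\{t[\mathcal E(a)-\mathcal E_n(a)]\}\le\exp\{Ct^2\sqrt{\mathcal E(a)}/n\},\qquad|t|\le2n.\tag{9}$$

Following the localization idea of Catoni (2007), we change measure to $\rho_\lambda$. With $\gamma$ as in Theorem 3(c) and a large constant $C_1$, define

$$L_1=\log\int\exp\Big\{2\lambda(\mathcal E-\mathcal E_n)-\frac{C_1\lambda^2}n\sqrt{\mathcal E}\Big\}d\rho_\lambda,\qquad L_2=\int\Big\{2\lambda(\mathcal E_n-\mathcal E)-\frac{C_1\lambda^2}n\sqrt{\mathcal E}\Big\}d\gamma .$$

By (9) and Jensen's inequality, $Ee^{L_j}\le1$ for $j=1,2$. Write $\Delta=\Delta_\lambda(\hat\rho)$, which is finite. Because $\hat\rho$ is a $\delta$-solution,

$$\Delta\le\Delta_\lambda(\gamma)+\delta+\int(\mathcal E-\mathcal E_n)\,d\hat\rho+\int(\mathcal E_n-\mathcal E)\,d\gamma .$$

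By change of measure, (2) and Jensen's inequality, the two integrals sum to at most

$$\frac\Delta2+\frac{L_1+L_2}{2\lambda}+\frac{C\lambda}n\Big[\sqrt{\mathcal E(a_{G,\hat\rho})}+\sqrt{\mathcal E(a_{G,\gamma})}\Big].$$

By Theorem 3(b) and (c), the last term is at most

$$\frac{C\lambda}n\sqrt{\Delta+B_\lambda+q/\lambda}\le\frac{\Delta+B_\lambda}4+\frac{C\lambda^2}{n^2}+\frac{C\sqrt{q\lambda}}n .$$

It follows that $\Delta\le C\mathcal B+2(L_1+L_2)/\lambda$. Now $EL_j\le0$ and $\Pr\{L_j>\log(2/\epsilon)\}\le\epsilon/2$. Both claims follow from Theorem 3(a). ∎

### 6.3 Proofs for Section 3.2

**Proof of Corollary 5.** Part (a). We have $1\le\lambda^*\le n$ and $\lambda^*/q\ge(n/q)^{2/5}\ge\log^3(en)$, so Theorem 4 applies. Both $(q/\lambda^*)^s$ and $\sqrt{q\lambda^*}/n$ equal $(q/n)^{2s/(2s+1)}$. The term $(\lambda^*/n)^2=(q/n)^{(4s-2)/(2s+1)}$ is no larger.

Part (b). Here $q\asymp J^d$, $0<\|\phi\|^2\le Cq$, and the eigenvalues of $E\phi\phi'$ lie in $[1/K,K]$. Taylor expansion on each cube gives a $\theta$ with $\|\theta\|\le C$ and $\sup|\phi'\theta-g|\le CJ^{-m}$. Apply Theorem 4 as in part (a), with $K$ enlarged. For large $n$ the regret is at most $C[J^{-2m}+(J^d/n)^{2s/(2s+1)}]$, which has the stated order. For bounded $n$ the claim follows from $\mathcal E\le K$. ∎

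**Proof of Theorem 6.** Let $W$ be uniform on $[0,1]^d$, and let $T$ be uniform on $[-2,2]$ and independent of $W$. Divide $[0,1]^d$ into $M\le n$ cells of equal volume. Let $\zeta_j$ be supported on cell $j$, with $|\zeta_j|\le1$ and $E\zeta_j^2\ge c/M$. Put $r=(M/n)^{1/(2s+1)}$ and $\alpha=c_1r^s$, where $c_1\le1/4$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and equal to $0$ off $[-1,1]$. For $\omega\in\{-1,1\}^M$, define

$$g_\omega=\alpha\sum_j\omega_j\zeta_j,\qquad\tau_\omega(t,w)=\frac{g_\omega(w)\chi(t/r)-t}8,\qquad P_\omega=\frac{1+\tau_\omega}2\in\Big[\frac14,\frac34\Big].$$

Since $|g_\omega|\le r/4$, $\tau_\omega$ has the sign of $g_\omega-t$. With $u=t-g_\omega$, we have $\tau_\omega p+u/32=-g_\omega(1-\chi)/32$. This vanishes unless $|u|\ge r/4$, and in that case $|g_\omega|\le r^s/4\le4|u|^s$. Thus Assumption 2 holds with $\kappa=1/32$.

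If two sign vectors differ in one coordinate, the divergence between the corresponding sample laws is at most $Cn\alpha^2r/M=Cc_1^2$. For small $c_1$, their total variation distance is at most $1/2$.

On the set $\{|t|<\alpha|\zeta_j(w)|/2\}$, the optimal action flips with $\omega_j$, and $|\tau_\omega|\ge\alpha|\zeta_j|/16$. For any rule, the regrets incurred on this set under the two values of $\omega_j$ sum to at least $\alpha^2E\zeta_j^2/64$. Averaging over $\omega$ and summing over $j$ gives $\max_\omega E\,\mathcal E(\hat a)\ge c\alpha^2$.

For (a), take $d=1$, $M=q$, $\zeta_j$ the indicator of cell $j$, and $\phi_j=\sqrt q\,\zeta_j$. For (b), take $M=J^d$ cubes, with $J$ as in Corollary 5(b), and let the $\zeta_j$ be rescaled copies of one smooth bump. Then $\alpha\asymp c_1J^{-m}$, so $g_\omega$ lies in the Hölder ball when $c_1$ is small. ∎

### 6.4 Proofs for Section 3.3

We first bound the amount by which an accurate rule can overfit.

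**Lemma 10** *Let Assumptions 1 and 2 hold and let $q\le n$. Put $Z(x)=\sup\{|\mathcal E_n(\theta)-\mathcal E(\theta)|:\mathcal E(\theta)\le x^2\}$. For $x\ge\sqrt{q/n}$, we have $EZ(x)^2\le Cqx/n$.*

**Proof of Lemma 10.** We use two published bounds for $Z=\sup_{f\in\mathcal F}|n^{-1}\sum_if(X_i,Y_i)-Ef|$.

First, suppose that $\mathcal F$ has an envelope $F\le\bar F$ and that $\sup_fEf^2\le\varsigma^2\le EF^2$. Suppose also that, for every finitely supported $Q$ and every $\epsilon\in(0,1]$, its $L_2(Q)$ covering number at radius $\epsilon\|F\|_{Q,2}$ is at most $(A_0/\epsilon)^V$, where $A_0\ge e$ and $V\ge1$. Then

$$EZ\le C\big[\varsigma\sqrt{VL/n}+\bar FVL/n\big],\qquad L=\log\big(A_0\sqrt{EF^2}/\varsigma\big)\tag{10}$$

(Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1). Second,

$$\operatorname{Var}Z\le(4\bar F\,EZ+\varsigma^2)/n\tag{11}$$

(Boucheron, Lugosi and Massart, 2013, Theorem 11.10).

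Our functions are $f_\theta=\Gamma[1\{T<g(W)\}-1\{T<\phi(W)'\theta\}]$. The sets $\{t<\phi(w)'\theta\}$ have VC dimension at most $q+1$. For any event $B$, the class $\{f_\theta1_B\}$ therefore satisfies the covering condition with $V=Cq$, an absolute constant $A_0$, and any envelope $F\ge K1_B$. For $x\ge1$, the claim follows from (10) and (11) with a constant envelope.

Let $x<1$ and $U=T-g(W)$, and let $\bar\jmath$ be the least integer with $2^{\bar\jmath}x>1$. Partition the sample space into

$$B_0=\{|U|\le x\},\qquad B_j=\{2^{j-1}x<|U|\le2^jx\}\ \ (1\le j<\bar\jmath),\qquad B_{\bar\jmath}=\{|U|>2^{\bar\jmath-1}x\}.$$

In every case $\Pr(B_j\mid W)\le C2^jx$. For $j\ge1$, $f_\theta1_{B_j}$ vanishes unless $|\phi'\theta-g|\ge2^{j-1}x$. When $\mathcal E(\theta)\le x^2$, this event has probability at most $C4^{-j}$, by (1). Hence $Ef_\theta^21_{B_j}\le C2^{-j}x$ for all $j\ge0$.

Apply (10) on $B_j$ with $\varsigma^2=C2^{-j}x$ and the bounded envelope $K1_{B_j}+C\sqrt{2^jx}$. Then $L\le C(j+1)$. Summing over $j$ gives

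$$EZ(x)\le C\sqrt{qx/n}+C(q/n)\log^2(2/x)\le C\sqrt{qx/n},$$

where the last step uses $\sqrt{q/n}\le x$. In particular $EZ(x)\le Cx$, so (11) gives $\operatorname{Var}Z(x)\le Cx/n$. ∎

**Proof of Theorem 7.** Let

$$r=c_0(q/n)^{1/3},\qquad\alpha=c_1r,\qquad\vartheta=\sqrt{q/(nr)},$$

so that $r^2=c_0^{3/2}r\vartheta$. The constants $c_0,c_1\in(0,1)$ will be chosen small, and $q/n$ is then taken small. The constants $c$ and $C$ below do not depend on $c_0$ or $c_1$. Suppose, for a contradiction, that

$$E_h\,\mathcal E_h(a_{G,\hat\rho})\le\alpha^2\qquad\text{for all }\|h\|\le1.\tag{12}$$

*Step 1: two samples with the same law.* Draw $n$ observations from $\mathbb P_0$. Generate the outcomes from independent uniform variables $V_i$, setting $Y_i=1$ if and only if $V_i\le P(X_i)$. Let $\xi_i=1$ if $V_i\le1/2$, and $\xi_i=-1$ otherwise. Write $U_i=T_i-g(W_i)$, $\phi_i=\phi(W_i)$, $\tau_i=\tau(X_i)$ and $\beta_i=\beta(X_i)$. Direct calculation gives

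$$E[\Gamma_i\mid X_i,\xi_i]=\tau_i+\beta_i\xi_i.\tag{13}$$

Let $I_i=1\{|U_i|\le r,\ q/C_0\le\|\phi_i\|^2\le C_0q\}$. By Assumptions 2–4 and the Paley–Zygmund and Markov inequalities, $cr\le EI_i\le Cr$ for a suitable constant $C_0$. With an independent $G\sim N(0,I_q)$, define

$$\zeta=\frac r{\sqrt q}\Big(G+\frac1{\sqrt{nr}}\sum_{i=1}^n\xi_iI_i\phi_i\Big),\qquad h=\zeta\,1\{\|\zeta\|\le1\}.$$

Then $E\|\zeta\|^2\le Cr^2$. Repeat the whole construction independently, to obtain a second set of observations and a vector $\tilde h$.

Let $S$ be the first set of observations with each $T_i$ shifted by $\phi_i'\tilde h$. Let $\tilde S$ be the second set, shifted in the same way using $h$. Given $\tilde h$, $S$ is an iid sample from $\mathbb P_{\tilde h}$. By symmetry, $S$ and $\tilde S$ have the same law.

Let $\hat\rho$ and $\tilde\rho$ be the outputs of the procedure on $S$ and $\tilde S$. From now on, $R_n$ is computed on $S$, and $\mathcal E_n(\theta)=R_n(\theta)-R_n(\theta_0+\tilde h)$. By (3),

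$$\int\mathcal E_n\,d\hat\rho+\operatorname{pen}(\hat\rho)\le\int\mathcal E_n\,d\tilde\rho+\operatorname{pen}(\tilde\rho).$$

The two penalties have the same law. They are bounded, because (3) forces the penalties chosen on any two samples to differ by at most $K$. Taking expectations gives

$$-E\int\mathcal E_n\,d\hat\rho\ \ge\ -E\int\mathcal E_n\,d\tilde\rho.\tag{14}$$

*Step 2: the second posterior fits the noise in the first sample.* Let $Q=\tilde\rho\{\theta:\phi_1'(\theta-\theta_0-\tilde h)>U_1\}$. It depends on the first observation only through $(X_1,\xi_1)$. By exchangeability and (13),

$$-E\int\mathcal E_n\,d\tilde\rho=E[\tau_1(Q-1\{U_1<0\})]+E[\beta_1\xi_1Q].\tag{15}$$

Define $\zeta^\circ$, $h^\circ$, $\tilde\rho^\circ$ and $Q^\circ$ in the same way as $\zeta$, $h$, $\tilde\rho$ and $Q$, but with the term $i=1$ deleted from $\zeta$. The triple $(\zeta^\circ,\tilde\rho^\circ,\tilde h)$ is independent of the first observation. Since $h^\circ$ is independent of the second set of observations, (12) gives $E\int\mathcal E_{h^\circ}d\tilde\rho^\circ\le\alpha^2$.

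Consider the first term in (15). We have $Q=Q^\circ$ when $I_1=0$, and $E|\tau_1|I_1\le Cr^2$. By (1) and Assumption 3, $\mathcal E_{\tilde h}(\theta)\le C\mathcal E_{h^\circ}(\theta)+C\|h^\circ-\tilde h\|^2$. Therefore

$$E[\tau_1(Q-1\{U_1<0\})]\ge-E\int\mathcal E_{\tilde h}\,d\tilde\rho^\circ-Cr^2\ge-Cr^2.\tag{16}$$

For the second term, let $v=I_1\phi_1/\sqrt{nr}$. On $\{I_1=1\}$ we have $c\vartheta\le\|v\|\le C\vartheta\le1$. Condition on $X_1$, on the other observations and their signs, and on the second construction. Then $Q^\circ$ is a function of $G$, and $Q$ is the same function evaluated at $G+\xi_1v$. The normal likelihood ratio gives

$$E[\beta_1\xi_1Q]=E[\beta_1Q^\circ L],\qquad L=\sinh(v'G)\,e^{-\|v\|^2/2}.$$

Moreover, $EL^2=E\sinh(\|v\|^2)\le Cr\vartheta^2$.

Let $Q^*=1\{\phi_1'(\zeta^\circ-\tilde h)>U_1\}$. If $\|\zeta^\circ\|\le1$, a draw $\theta$ from $\tilde\rho^\circ$ disagrees with $Q^*$ only when $U_1$ falls in an interval of length $|\phi_1'(\theta-\theta_0-h^\circ)|$. The density bound, (1) and Jensen's inequality give

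$$E|Q^\circ-Q^*|\le\Pr\{\|\zeta^\circ\|>1\}+C\alpha\le C(r^2+\alpha).$$

Since $|Q^\circ-Q^*|\le1$, the Cauchy–Schwarz inequality yields

$$|E[\beta_1(Q^\circ-Q^*)L]|\le Cr\vartheta\sqrt{r+c_1}.\tag{17}$$

Now put $M=\zeta^\circ-rG/\sqrt q-\tilde h$ and $y=\sqrt q\,(\phi_1'M-U_1)/(r\|\phi_1\|)$. Integrating over $G$ gives

$$E[\beta_1Q^*L]=\tfrac12E\big[\beta_1I_1\{\Phi(y+\|v\|)-\Phi(y-\|v\|)\}\big].$$

The vector $M$ is independent of the first observation, and $E\|M\|^2\le Cr^2$. Hence $E[I_1(\phi_1'M)^2]\le Cr^3$, and so $E[y^2\mid I_1=1]\le C$. Given $I_1=1$, we therefore have $|y|\le C$ with probability at least $1/2$. Also $\beta_1\ge1/K$ on $\{I_1=1\}$. It follows that $E[\beta_1Q^*L]\ge cr\vartheta$. Combining this with (14)–(17) gives

$$-E\int\mathcal E_n\,d\hat\rho\ge r\vartheta\big(c-C\sqrt{r+c_1}-Cc_0^{3/2}\big).\tag{18}$$

*Step 3: an accurate rule cannot overfit this much.* Condition on $\tilde h$, and draw $\hat\theta$ from $\hat\rho$. Let $\Omega_0=\{\mathcal E_{\tilde h}(\hat\theta)\le\alpha^2\}$, and for $j\ge1$ let $\Omega_j=\{4^{j-1}\alpha^2<\mathcal E_{\tilde h}(\hat\theta)\le4^j\alpha^2\}$. By (12), $\Pr(\Omega_j)\le4^{1-j}$.

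On $\Omega_j$ we have $-\mathcal E_n(\hat\theta)\le Z(2^j\alpha)$, with $Z$ defined under $\mathbb P_{\tilde h}$. For small $q/n$, $\alpha\ge\sqrt{q/n}$. Lemma 10 and the Cauchy–Schwarz inequality then give

$$-E\int\mathcal E_n\,d\hat\rho\le C\sum_{j\ge0}2^{-j}\sqrt{q2^j\alpha/n}\le C\sqrt{c_1}\,r\vartheta .$$

This contradicts (18) when $c_0$, $c_1$ and $q/n$ are small enough. Thus (12) fails, which proves the theorem. ∎

### 6.5 Proofs for Section 4

**Proof of Lemma 8.** We may assume $\log M\le n$. Condition on the training sample, and let $\mathcal E_n$ refer to the validation sample. With $t=n^{2/3}(\log M)^{1/3}$, (9) gives

$$E\max_j\Big\{\mathcal E(\hat a_j)-\mathcal E_n(\hat a_j)-\frac{Ct}n\sqrt{\mathcal E(\hat a_j)}\Big\}\le\frac{\log M}t .$$

Also $E\,\mathcal E_n(\hat a)\le\min_j\mathcal E(\hat a_j)$, and $(Ct/n)\sqrt{\mathcal E}\le\mathcal E/2+C^2t^2/(2n^2)$. Combine these bounds and average over the training sample. ∎

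## References

Alquier, P., Ridgway, J., and Chopin, N. (2016). On the properties of variational approximations of Gibbs posteriors. *Journal of Machine Learning Research*, 17(236):1–41.

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35(2):608–633.

Ball, K. (1989). Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376. Springer.

Bastian, J., Leblanc, B., Germain, P., Habrard, A., Metzler, G., Morvant, E., and Viallard, P. (2026). On the disintegration of the stochastic majority vote: From PAC-Bayesian bounds to a self-bounding algorithm. arXiv:2609.16803.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Carlen, E. A. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis*, 19:373–405. Numbering as in arXiv:0710.0870.

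Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS Lecture Notes–Monograph Series 56.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Annals of Statistics*, 42(4):1564–1597.

Crippa, F. (2024). Regret analysis in threshold policy design. arXiv:2404.11767.

Elliott, G. and Lieli, R. P. (2013). Predicting binary outcomes. *Journal of Econometrics*, 174(1):15–26.

Feng, H., Ning, Y., and Zhao, J. (2022). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. *Annals of Statistics*, 50(4). arXiv:1905.10888.

Freund, Y., Mansour, Y., and Schapire, R. E. (2004). Generalization bounds for averaged classifiers. *Annals of Statistics*, 32(4):1698–1722.

Germain, P., Lacasse, A., Laviolette, F., Marchand, M., and Roy, J.-F. (2015). Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm. *Journal of Machine Learning Research*, 16:787–860.

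Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica*, 60(3):505–531.

Jiang, W. and Li, C. (2019). On Bayesian oracle properties. *Bayesian Analysis*, 14(1). arXiv:1507.05723.

Jun, S. J., Pinkse, J., and Wan, Y. (2015). Classical Laplace estimation for $\sqrt[3]{n}$-consistent estimators: Improved convergence rates and rate-adaptive inference. *Journal of Econometrics*, 187(1):201–216.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, 18(1):191–219.

Langford, J. and Shawe-Taylor, J. (2003). PAC-Bayes & margins. *Advances in Neural Information Processing Systems*, 15:439–446.

Lecué, G. (2007). Suboptimality of penalized empirical risk minimization in classification. arXiv:math/0703811.

Masegosa, A. R., Lorenzen, S. S., Igel, C., and Seldin, Y. (2020). Second order PAC-Bayesian bounds for the weighted majority vote. *Advances in Neural Information Processing Systems*, 33.

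Massart, P. (2007). *Concentration Inequalities and Model Selection*. Lecture Notes in Mathematics 1896. Springer.

Mukherjee, D., Banerjee, M., and Ritov, Y. (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. *Annals of Statistics*, 49(6). arXiv:1903.10063.

Pellatt, D. F. and Sun, Y. (n.d.). Binary forecast and decision rules via PAC Bayesian model aggregation. Working paper, University of California, San Diego.

Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16(2):191–200.

Su, J.-H. (2020). Model selection in utility-maximizing binary prediction. *Journal of Econometrics*.

Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 32(1):135–166.
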